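# Separate Primal and Dual Steps in Infeasible-Interior-Point Algorithms: One Large Starting Vector Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard polynomial bounds for infeasible-interior-point algorithms require both the primal and the dual starting vector to dominate an optimal solution. We show that one of the two is enough if the primal and dual infeasibilities are removed separately.

Consider a solvable linear program with $n$ variables and a well-centered starting point. Let $\omega_p,\omega_d$ be the sizes of a primal and a dual optimal solution relative to that point, and let $\Omega\ge1$ be a known upper bound on both. We give a Newton algorithm that attains relative accuracy $\epsilon$ in $O(\sqrt{n(1+\min\{\omega_p,\omega_d\})}\,\log(n\Omega/\epsilon))$ iterations. Its total complementarity never exceeds $5/4$ of the initial value.

Among polygonal trajectories that have bounded complementarity and keep the directions of the residuals, the dependence $\sqrt{\min\{\omega_p,\omega_d\}}$ is optimal up to logarithmic factors. If the two residuals must shrink at a common rate, the optimal dependence becomes $\sqrt{\max\{\omega_p,\omega_d\}}$. We also construct feasible problems on which the Kojima–Megiddo–Mizuno algorithm is polynomial with suitable parameters and distinct step lengths, but exponential with every choice of common step lengths.

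## 1. Introduction

Infeasible-interior-point algorithms (Lustig [8], Lustig, Marsten, and Shanno [9], etc.) are popular largely because they start from any positive point and need no big M. Kojima, Megiddo, and Mizuno [7] proved global convergence for such an algorithm, which we call the KMM algorithm. Their rule admits distinct primal and dual step lengths, as used in practice (McShane, Monma, and Shanno [10]). Polynomial bounds followed (Zhang [19], Mizuno [11], Potra [15], Roos [16], etc.). They assume, however, that both starting vectors are about as large as an optimal solution, so the big M returns in the initial point. This paper determines how much of that assumption is necessary. The answer depends on whether the primal and dual infeasibilities are reduced together or separately.

Let $A$ be an $m\times n$ matrix of rank $m$. We deal with the pair
$$\mathcal P:\ \text{Minimize } c^Tx\ \text{ subject to } Ax=b,\ x\ge0,$$
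$$\mathcal D:\ \text{Maximize } b^Ty\ \text{ subject to } A^Ty+z=c,\ z\ge0,$$
and assume that it has an optimal solution $(x^*,y^*,z^*)$.

Fix an initial point $(x^1,y^1,z^1)$ with $x^1,z^1>0$, and put $r_p=Ax^1-b$ and $r_d=A^Ty^1+z^1-c$. Following Section 4 of [7], we say that $(x,y,z)$ *has parameters* $(\theta_p,\theta_d)\ge0$ if
$$Ax-b=\theta_pr_p,\qquad A^Ty+z-c=\theta_dr_d,\qquad x\ge0,\quad z\ge0. \tag{1}$$
For $0<\epsilon\le1/2$, such a point is an *$\epsilon$-solution* if
$$\theta_p\le\epsilon,\qquad\theta_d\le\epsilon,\qquad x^Tz\le\epsilon\,(x^1)^Tz^1. \tag{2}$$

We measure the initial point by
$$g=(x^1)^Tz^1,\qquad\gamma=\frac{\min_i x^1_iz^1_i}{g/n},\qquad\omega_p=\frac{(z^1)^Tx^*}{g},\qquad\omega_d=\frac{(x^1)^Tz^*}{g}. \tag{3}$$
It is *well centered* if $\gamma$ is bounded below by a positive constant. Note that $x^1\ge x^*$ implies $\omega_p\le1$, and $z^1\ge z^*$ implies $\omega_d\le1$. When $x^1$ and $z^1$ are multiples of $e=(1,\dots,1)^T$, we have $\gamma=1$, $\omega_p=\|x^*\|_1/\|x^1\|_1$ and $\omega_d=\|z^*\|_1/\|z^1\|_1$.

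A *trajectory* is a polygonal path that starts at the initial point and consists of points satisfying (1). Its *height* is the maximum of $x^Tz/g$ along it. It is *balanced* if $\theta_p=\theta_d$ throughout. For example, the KMM algorithm with common step lengths produces a balanced trajectory of height 1.

We prove the following for every $\Gamma\ge1$.

(a) Given $\Omega\ge\max\{1,\omega_p,\omega_d\}$, a Newton algorithm reaches an $\epsilon$-solution along a trajectory of height at most $5\Gamma/4$ in
$$O\left(\sqrt{\frac n\gamma\Big(1+\frac{\min\{\omega_p,\omega_d\}}{\Gamma}\Big)}\ \log\frac{n\Omega\Gamma}{\gamma\epsilon}\right)$$
iterations. A balanced version satisfies the same bound with $\max$ in place of $\min$.

(b) Both square roots are necessary. For arbitrarily large $R$ there are problems with $n=O(\log R)$, polynomial bit length, $\omega_p\le R$ and $\omega_d\le1$, on which a balanced trajectory of height $\Gamma$ needs $\frac1{40}\sqrt{R/(\Gamma n)}$ segments to reach a $1/8$-solution. There are also such problems with $\omega_p,\omega_d\le R$ on which every trajectory of height $\Gamma$ needs that many.

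(c) Distinct step lengths along the ordinary Newton direction give part of this gain. On some feasible problems they take the KMM algorithm from exponential to polynomial. On others it is exponential under every step length rule although $z^1\ge z^*$.

Thus an algorithm that reduces both infeasibilities at one rate must pay for the larger of $\omega_p,\omega_d$, either in iterations or in growth of the complementarity. An algorithm that separates them pays, apart from a logarithm, only for the smaller.

For starting points that need not dominate a solution, Billups and Ferris [4] proved global linear convergence, and Anstreicher, Ji, Potra, and Ye [2] bounded the expected number of iterations on random problems. Logarithmic dependence on the size of the solution is known for methods that place no limit on the height, such as Freund's infeasible-start method [5] and the homogeneous self-dual method of Ye, Todd, and Mizuno [18]. After division by the homogenizing variable, the iterates of the latter form a balanced trajectory. By (b), its speed therefore requires a large rise of the complementarity in the original variables.

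Closest to our algorithm is the work of Mizuno, Todd, and Ye [12], who introduced a surface of centers with independent primal and dual infeasibilities and followed paths on it. We know of no earlier polynomial bound at bounded height under a one-sided assumption, and of no earlier exponential separation between common and distinct steps on feasible problems. The lower bound of Allamigeon, Benchimol, Gaubert, and Joswig [1] also counts segments, but it concerns the feasible central path and uses data of exponential bit length.

Section 2 describes the algorithm. Sections 3, 4 and 5 prove (a), (b) and (c), respectively.

## 2. An Algorithm with Separate Primal and Dual Steps

Capital letters $X,Z,W$ denote the diagonal matrices of the vectors $x,z,w$. The algorithm keeps $Xz$ near a target $w>0$, which is always a multiple of $X^1z^1$. With $w_{\min}=\min_iw_i$, define
$$\delta(x,z;w)=\|W^{-1/2}(Xz-w)\|/\sqrt{w_{\min}}.$$
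Then $|x_iz_i-w_i|\le\delta(x,z;w)\,w_i$ for every $i$.

Let $\eta_p,\eta_d\in\{0,1\}$ and $s\ge0$. A *Newton step* adds to $(x,y,z)$ the solution of
$$\begin{aligned}A\Delta x&=-s\eta_pr_p,\\ A^T\Delta y+\Delta z&=-s\eta_dr_d,\\ Z\Delta x+X\Delta z&=w-Xz.\end{aligned} \tag{4}$$
It changes the parameters to $(\theta_p-s\eta_p,\ \theta_d-s\eta_d)$.

Let $D=X^{1/2}Z^{-1/2}$, and let $P$ be the orthogonal projection onto the null space of $AD$. Put
$$h=(XZ)^{-1/2}(w-Xz),\qquad u=DA^T(AD^2A^T)^{-1}r_p,\qquad f=\eta_pu-\eta_dPDr_d.$$
For $p=D^{-1}\Delta x$ and $q=D\Delta z$, the system (4) reads $(I-P)p=-s\eta_pu$, $Pq=-s\eta_dPDr_d$ and $p+q=h$. Hence
$$p=Ph-sf,\qquad q=(I-P)h+sf. \tag{5}$$

A *stage* is a sequence of Newton steps with fixed $(\eta_p,\eta_d)$. We use three *schedules* of stages, and associate a number $\omega$ with each.

| Schedule | Stages $(\eta_p,\eta_d)$ | $\omega$ |
|---|---|---|
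| dual first | $(0,1)$, then $(1,0)$ | $\omega_d$ |
| primal first | $(1,0)$, then $(0,1)$ | $\omega_p$ |
| balanced | $(1,1)$ | $\omega_p+\omega_d$ |

Within a stage, $\theta$ denotes the parameter being reduced, or the common value of both. Every stage begins with $\theta=1$. The algorithm receives a schedule and the numbers $\epsilon$, $\Omega$ and $\Gamma$. It does not use $\omega$.

**Algorithm 2.1.**

Step 1: Start at $(x^1,y^1,z^1)$ with $\theta_p=\theta_d=1$ and $w=X^1z^1$. Let $\tau=\frac1{10}\sqrt{\gamma/n}$ and $\theta^*=\min\{\epsilon,1/\Omega\}$.

Step 2: While $e^Tw<\Gamma g$, multiply $w$ by $\min\{1+\tau,\ \Gamma g/e^Tw\}$ and take a Newton step with $s=0$.

Step 3: For each stage of the schedule in turn, while $\theta>\theta^*$, take a Newton step with
$$s=\min\Big\{\theta-\theta^*,\ \frac{\sqrt{w_{\min}}}{4\|f\|}\Big\}.$$
The second term is $+\infty$ if $f=0$.

Step 4: While $x^Tz>\epsilon g$, multiply $w$ by $1-\tau$ and take a Newton step with $s=0$.

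Each Newton step requires one factorization of $AD^2A^T$ and counts as one iteration. In the principal case $\Gamma=1$, Step 2 is void.

**Remark 2.2.** Omitting one residual from the Newton system is the device of Step 3′ in Section 5 of [7]. There it is applied to a residual that is already within tolerance. We apply it first to a residual that has not been reduced at all.

**Remark 2.3.** The algorithm follows a path on a weighted form of the surface of [12]. Steps 2 and 4 are ordinary target-following steps (Jansen, Roos, Terlaky, and Vial [6]). The new points are the order of the stages and the analysis of Step 3.

## 3. The Number of Iterations

**Theorem 3.1.** *Let $\Gamma\ge1$ and $\Omega\ge\max\{1,\omega_p,\omega_d\}$, and let $\omega$ be the number associated with the schedule. Then Algorithm 2.1 generates a trajectory of height at most $5\Gamma/4$, and stops at an $\epsilon$-solution after*
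$$O\left(\sqrt{\frac n\gamma\Big(1+\frac\omega\Gamma\Big)}\ \log\frac{n\Omega\Gamma}{\gamma\epsilon}\right) \tag{6}$$
*iterations. Every iterate satisfies $x,z>0$ and $x_iz_i\ge\frac45\gamma\,x^Tz/n$ for all $i$.*

If we do not know which of $\omega_p,\omega_d$ is smaller, we run the first two schedules side by side and stop when either finishes. This gives property (a).

**Corollary 3.2.** *Suppose that the data and a well-centered initial point are rational, of total bit length $L$. Suppose also that $x^1\ge x^*$ or $z^1\ge z^*$ for some optimal solution. Then a $2^{-O(L)}$-solution is obtained in $O(\sqrt nL)$ iterations, with $x^Tz\le\frac54(x^1)^Tz^1$ throughout.*

Indeed, on the side that is not dominated we may choose a basic optimal solution, so that $\Omega=2^{O(L)}$ is valid. We then take $\Gamma=1$.

The proof of the theorem uses two lemmas. Call a step in Step 3 *regular* if $s\|f\|=\sqrt{w_{\min}}/4$. Only the last step of a stage can fail to be regular.

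**Lemma 3.3.** *Along every Newton step of the algorithm we have $x,z>0$ and $\delta\le1/4$, and at its end $\delta\le1/9$. Every regular step satisfies $-\Delta x^T\Delta z\ge w_{\min}/32$.*

*Proof:* Initially $\delta=0$. Assume that $\delta\le1/9$ after the preceding step. Write $p\circ q$ for the componentwise product. By (5),
$$p+q=h,\qquad p-q=(2P-I)h-2sf,$$
and $2P-I$ is an orthogonal matrix. Therefore
$$\|p\circ q\|_1\le\frac{\|p+q\|^2+\|p-q\|^2}4\le\frac{\|h\|^2+(\|h\|+2s\|f\|)^2}4.$$
We also have $\|h\|^2\le\delta^2w_{\min}/(1-\delta)$.

In Step 3 this gives $\|h\|\le\sqrt{w_{\min}}/8$, and hence $\|p\circ q\|_1\le\frac{26}{256}w_{\min}<w_{\min}/9$.

In Steps 2 and 4, the target is first multiplied by a factor in $[1-\tau,1+\tau]$. Since $e^Tw/w_{\min}=n/\gamma$ and $\tau\le1/10$, the proximity to the new target is at most $(\frac19+\frac1{10})/\frac9{10}<\frac14$. Thus $\|h\|^2\le w_{\min}/12$ and $\|p\circ q\|_1\le w_{\min}/24$.

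At the fraction $\alpha\in[0,1]$ of a step, the vector of products differs from $w$ by $(1-\alpha)(Xz-w)+\alpha^2p\circ q$. The proximity there is at most $(1-\alpha)/4+\alpha^2/9$. In particular no product vanishes, so $x$ and $z$ stay positive. This proves the first assertion.

For a regular step,
$$-p^Tq=\frac{\|p-q\|^2-\|h\|^2}4\ge\frac{(2s\|f\|-\|h\|)^2-\|h\|^2}4=s\|f\|\,(s\|f\|-\|h\|)\ge\frac{w_{\min}}{32}.\qquad∎$$

To count the steps of a stage, put $d_p=x^1-x^*$ and $d_d=z^1-z^*$, and define
$$\pi=\eta_p\,d_p^Tz+\eta_d\,d_d^Tx-\eta_p\eta_d\,\theta\,d_p^Td_d.$$
Also let
$$B=(3\Gamma+\omega)g,\qquad K=n\Omega/\gamma,\qquad\varphi(\theta)=\min\{\theta,\ \max\{1-\theta,1/K\}\}.$$

**Lemma 3.4.** *A regular step increases $\pi$ by at least $w_{\min}/(32s)$. Every iterate of a stage satisfies $|\pi|\le2B/\varphi(\theta)$.*

*Proof:* By (4), $\Delta x+s\eta_pd_p$ lies in the null space of $A$, and $\Delta z+s\eta_dd_d$ lies in the range of $A^T$. Their inner product vanishes. Expanding it gives $s\,\Delta\pi=-\Delta x^T\Delta z$, so the first assertion follows from Lemma 3.3.

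For the second, let
$$\bar x=\theta_px^1+(1-\theta_p)x^*,\qquad\bar z=\theta_dz^1+(1-\theta_d)z^*.$$
As in Lemma 4.2 of [7], the equations (1) imply $(x-\bar x)^T(z-\bar z)=0$. Since $(x^*)^Tz^*=0$, this becomes
$$\bar x^Tz+\bar z^Tx=x^Tz+g\big[\theta_p\theta_d+\theta_p(1-\theta_d)\omega_d+(1-\theta_p)\theta_d\,\omega_p\big]. \tag{7}$$

We claim that the bracket is at most $1+\omega$. This is clear for the balanced schedule. In the first stage of the dual-first schedule, $\theta_p=1$ and the term containing $\omega_p$ vanishes. In its second stage, $\theta_d\omega_p\le\theta^*\Omega\le1$, so the bracket is at most $\theta_p+\omega_d+(1-\theta_p)$. The primal-first schedule is symmetric.

Lemma 3.3 gives $x^Tz\le\frac{10}9\Gamma g$. Hence the left side of (7) is at most $B$.

Next,
$$\frac{x_i^*}{x_i^1}=\frac{x_i^*z_i^1}{x_i^1z_i^1}\le\frac{g\,\omega_p}{\gamma g/n}\le K,$$
and likewise $z^*\le Kz^1$. If $\eta_p=1$, then $\theta_p=\theta$, and so $\bar x\ge\theta x^1$ and $\bar x\ge\max\{1-\theta,1/K\}\,x^*$. Consequently $|d_p|\le\bar x/\varphi(\theta)$ componentwise. In the same way, $|d_d|\le\bar z/\varphi(\theta)$ if $\eta_d=1$.

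The first two terms of $\pi$ therefore contribute at most $B/\varphi(\theta)$ in absolute value. The third occurs only in the balanced schedule, where $|d_p^Td_d|=g\,|1-\omega_p-\omega_d|\le B$. ∎

*Proof of Theorem 3.1:* We always have $e^Tw\le\Gamma g$ and $w_{\min}=\gamma e^Tw/n$. The assertions on the height and on the products thus follow from Lemma 3.3. Steps 2 and 4 take $O(\tau^{-1}\log(\Gamma/\epsilon))$ iterations, and the final point satisfies (2).

Fix a stage and let $J=\lceil\log_2K\rceil$. Cover $[\theta^*,1]$ by the intervals
$$[2^{-j-1},2^{-j}]\quad(1\le j\le\lceil\log_2(1/\theta^*)\rceil),$$
$$[1-2^{-j},1-2^{-j-1}]\quad(1\le j\le J),\qquad[1-2^{-J-1},1].$$
On each such interval $\mathcal I$, the function $\varphi$ is at least the length $|\mathcal I|$.

Suppose that $M$ regular steps begin and end in $\mathcal I$. They are consecutive. By Lemma 3.4 and the Cauchy–Schwarz inequality,
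$$M\sqrt{\frac{w_{\min}}{32}}\le\sum\sqrt{s\,\Delta\pi}\le\Big(\sum s\Big)^{1/2}\Big(\sum\Delta\pi\Big)^{1/2}\le\Big(|\mathcal I|\cdot\frac{4B}{|\mathcal I|}\Big)^{1/2}.$$
Since $w_{\min}=\Gamma\gamma g/n$ in Step 3, we obtain
$$M\le12\sqrt{(n/\gamma)(3+\omega/\Gamma)}.$$

Every other step of the stage either passes over an endpoint of one of the intervals or is the last step. There are $O(\log(K/\theta^*))$ intervals, and (6) follows. ∎

Nesterov and Nemirovski [14] use the Cauchy–Schwarz inequality in a similar way to estimate the length of a central path.

## 4. Lower Bounds

The results of this section assume nothing about search directions or centrality.

**Theorem 4.1.** *Let $\ell\ge1$ be an integer, $R=4^\ell$ and $\Gamma\ge1$. There are solvable linear programs of bit length polynomial in $\ell$ with the following properties for the initial point $(e,0,e)$.*

*(i) The first has $n=4\ell+3$, $\omega_p\le R$ and $z^*\le z^1$. Every balanced trajectory of height at most $\Gamma$ that reaches $\theta_p,\theta_d\le1/8$ has at least $\frac1{40}\sqrt{R/(\Gamma n)}$ segments.*

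*(ii) The second has $n=8\ell+6$ and $\omega_p=\omega_d\le R$. The same bound holds for every trajectory of height at most $\Gamma$ that reaches $\theta_p,\theta_d\le1/8$, whether balanced or not.*

On the problem in (i), the dual-first schedule with $\Gamma=1$ and $\Omega=R$ takes $O(n^{3/2}+\sqrt n\log(1/\epsilon))$ iterations. Balanced trajectories of polynomial height have exponentially many segments.

We construct a polytope with $O(\ell)$ facets whose shadow approximates a parabola to within $4^{-\ell}$. Such folding constructions are due to Ben-Tal and Nemirovski [3] for the circle and Yarotsky [17] for the parabola. Exponential examples in parametric programming go back to Murty [13]. We add redundant variables so that $e$ serves both as an interior point and as a cost in the plane of the shadow.

The variables are $x_0$ and $4\ell+2$ further ones. The latter are restricted to the linear subspace with the parametrization
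$$\begin{aligned}x_j^\pm&=\rho+t_j\pm2t_{j-1}&&(1\le j\le\ell),\\ x_j'=x_j''&=\rho-(1-4^{-j})t_j&&(1\le j\le\ell),\\ x_{\ell+1}^\pm&=\rho\pm t_\ell.\end{aligned} \tag{8}$$
The parameters are linear functions of $x$:
$$t_{j-1}=\tfrac14(x_j^+-x_j^-),\qquad t_\ell=\tfrac12(x_{\ell+1}^+-x_{\ell+1}^-),\qquad\rho=\tfrac12(x_{\ell+1}^++x_{\ell+1}^-).$$
Thus (8) amounts to $3\ell$ independent homogeneous equations. The vector $e$ satisfies them, with $\rho=1$ and $t=0$.

For $\kappa\in\{0,1\}$, let $LP(\ell,\kappa)$ have the constraints $x\ge0$, (8) and
$$\rho/R-\kappa x_0=1, \tag{9}$$
and the objective
$$c^Tx=\sum_{j=1}^\ell4^{1-j}x_j^-+2\cdot4^{-\ell}x_{\ell+1}^-.$$

We have $0\le c\le e$. The point $x^*$ given by $x_0=0$ and $\rho=t_0=\dots=t_\ell=R$ is feasible, has cost zero, and satisfies $e^Tx^*\le nR$. Hence $(x^*,0,c)$ is optimal, $\omega_p\le R$ and $z^*=c\le e$.

**Lemma 4.2.** *Let $x\ge0$ satisfy (8) with $\rho>0$. Let $\theta\in[0,1]$, and let $(y,z)$ satisfy $A^Ty+z=\theta e+(1-\theta)c$ and $z\ge0$. Then*
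$$\Big|\frac{t_0}\rho-(1-\theta)\Big|\le\sqrt{\frac{x^Tz}\rho+\frac1R}.$$

*Proof:* Put $G=2\sum_{j=1}^\ell4^{-j}t_j$ and $S=\sum_{j=1}^\ell4^{-j}$. Substitution of (8) gives
$$e^Tx=G+(4\ell+2)\rho+x_0,\qquad c^Tx=G-2t_0+(4S+2/R)\rho.$$
Moreover, $x_j^-x_j^+=(\rho+t_j)^2-4t_{j-1}^2$. Summing with the weights $4^{-j}$ yields
$$\rho G+S\rho^2-t_0^2=\sum_{j=1}^\ell4^{-j}x_j^-x_j^+-\frac{t_\ell^2}R. \tag{10}$$
Since $x\ge0$ implies $|t_\ell|\le\rho$, the right side is at least $-\rho^2/R$.

Define $\hat x$ by keeping $\rho$ and $x_0$ and setting
$$\hat t_0=(1-\theta)\rho,\qquad\hat t_j=2|\hat t_{j-1}|-\rho\quad(1\le j\le\ell).$$
All $\hat t_j$ lie in $[-\rho,\rho]$. It follows that $\hat x\ge0$, $A\hat x=Ax$, and $\hat x_j^-\hat x_j^+=0$ for $j\le\ell$. So the right side of (10) is nonpositive at $\hat x$. Therefore
$$\begin{aligned}x^Tz\ge z^T(x-\hat x)&=(\theta e+(1-\theta)c)^T(x-\hat x)\\&=G-\hat G-2(1-\theta)(t_0-\hat t_0)\\&\ge\frac{t_0^2-\hat t_0^2}\rho-\frac\rho R-\frac{2\hat t_0(t_0-\hat t_0)}\rho=\frac{(t_0-\hat t_0)^2}\rho-\frac\rho R.\qquad∎\end{aligned}$$

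*Proof of Theorem 4.1:* For (i), take $LP(\ell,\kappa)$ with either value of $\kappa$. End the trajectory at a point with $\theta_p,\theta_d\le1/8$. Discard everything before the last point at which $\max\{\theta_p,\theta_d\}=1/4$. Both parameters lie in $[0,1/4]$ on the remainder.

Consider a segment of the remainder, from $(x,z)$ to $(\tilde x,\tilde z)$. The complementarity at its midpoint is $(x+\tilde x)^T(z+\tilde z)/4$. Hence
$$x^Tz+x^T\tilde z\le4\Gamma n.$$
By (1) and (9), the point $x$ has $\rho/R\ge1-2\theta_p\ge1/2$. Applying Lemma 4.2 to $(x,z)$ and to $(x,\tilde z)$, we obtain
$$|\theta_d-\tilde\theta_d|\le\sqrt{\frac{2x^Tz+1}R}+\sqrt{\frac{2x^T\tilde z+1}R}\le5\sqrt{\frac{\Gamma n}R}. \tag{11}$$
On a balanced trajectory, $\theta_d$ changes by at least $1/8$ over the remainder. This proves (i).

For (ii), let $V$ be the null space of the matrix of $LP(\ell,\kappa)$. A nonnegative pair $(x,z)$ has parameters $(\theta_p,\theta_d)$, for a suitable $y$, exactly when
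$$x\in\theta_pe+(1-\theta_p)x^*+V,\qquad z\in\theta_de+(1-\theta_d)z^*+V^\perp.$$
Take the problem in twice as many variables whose equations define the affine space $(x^*,z^*)+(V\times V^\perp)$ and whose cost vector is $(z^*,x^*)$. It has polynomial bit length. The primal vector $(x^*,z^*)$ and the dual slack $(z^*,x^*)$ are complementary, so they are optimal, and $\omega_p=\omega_d\le R$.

Suppose that a primal vector $(x,\xi)$ and a dual slack $(z,\zeta)$ have parameters $(\theta_p,\theta_d)$. For $LP(\ell,\kappa)$, the pair $(x,z)$ then has parameters $(\theta_p,\theta_d)$, and the pair $(\zeta,\xi)$ has parameters $(\theta_d,\theta_p)$. The complementarity of each pair is at most the total.

Cut the trajectory as before. The argument for (11), with the new value of $n$, now bounds the changes of both parameters on each remaining segment. One of them changes by at least $1/8$ in all, which proves (ii). ∎

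**Remark 4.3.** For $\kappa=1$, the equations $Ax=b$ are solved by $x_0=-1$ with all other variables zero, and $0\le c\le e$. The initial point thus dominates, in absolute value, solutions of both systems of equality constraints. The difficulty is not caused by a starting point that is small in comparison with the data.

## 5. Distinct Step Lengths along the Newton Direction

We recall the KMM algorithm (Algorithm 2.1 of [7]), writing $\hat\gamma$ for its centrality parameter. It has constants $0<\beta_1<\beta_2<\beta_3<1$, $0<\hat\gamma<1$ and $\gamma_p,\gamma_d>0$. With $\mu=x^Tz/n$, its direction solves
$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta z=c-A^Ty-z,\qquad Z\Delta x+X\Delta z=\beta_1\mu e-Xz.$$

Its neighborhood $\mathcal N$ requires $x,z>0$ and $x_iz_i\ge\hat\gamma\mu$ for all $i$. It also requires
$$x^Tz\ge\gamma_p\|Ax-b\|,\qquad x^Tz\ge\gamma_d\|A^Ty+z-c\|,$$
each of these being waived once the residual is within its tolerance.

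Let $\bar\alpha\le1$ be the largest number such that every common step $\alpha\le\bar\alpha$ stays in $\mathcal N$ and multiplies $\mu$ by at most $1-\alpha(1-\beta_2)$. The algorithm may choose any step lengths $\alpha_p,\alpha_d\in(0,1]$, for $x$ and $(y,z)$ respectively, such that the new point satisfies
$$(\tilde x,\tilde y,\tilde z)\in\mathcal N,\qquad\tilde\mu\le(1-\bar\alpha(1-\beta_3))\mu. \tag{12}$$
We disregard the stopping test of [7] on the norm of the iterate, since it can only end a run without a solution. Throughout this section the initial point is $(e,0,e)$, $n=4\ell+3$ and $R=4^\ell$.

**Theorem 5.1.** *On $LP(\ell,0)$, where $z^1\ge z^*$, every run of the KMM algorithm needs at least $\frac16(\hat\gamma R/n)^{1/3}$ iterations to reach $\theta_d\le1/2$.*

*Proof:* Here $\rho=\theta_p+(1-\theta_p)R$, so $\rho$ is nondecreasing and at most $R$. Consider one iteration, and let $\sigma\le\alpha_d$ be the decrease of $\theta_d$. We bound $\sigma$ in two ways.

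The direction satisfies $\Delta\rho=R-\rho$. Hence one of the two variables $x_{\ell+1}^\pm$, say $x_i$, has $\Delta x_i/x_i\ge R/\rho-1$. For this variable,
$$\frac{\Delta z_i}{z_i}=\frac{\beta_1\mu}{x_iz_i}-1-\frac{\Delta x_i}{x_i}\le\frac1{\hat\gamma}-\frac R\rho.$$
If $\rho\le\hat\gamma R/2$, positivity of $\tilde z_i$ forces $\alpha_d\le2\rho/R$. Otherwise we use $\alpha_d\le1$. In both cases $\sigma\le2\rho/(\hat\gamma R)$.

Next, let $\alpha=\min\{\alpha_p,\alpha_d\}$. Then
$$x^T(z+\alpha\Delta z)+(x+\alpha\Delta x)^Tz=(2-\alpha(1-\beta_1))\,x^Tz\le2n,$$
and both terms on the left are nonnegative. So $x^T\tilde z\le2n$ or $\tilde x^Tz\le2n$. One of $x,\tilde x$ therefore has inner product at most $2n$ with both $z$ and $\tilde z$. Lemma 4.2 gives $\sigma\le2\sqrt{3n/\rho}$.

Multiplying the first bound by the square of the second, we obtain $\sigma^3\le24n/(\hat\gamma R)$. The theorem follows. ∎

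Thus the change of direction in (4) is essential to Theorem 3.1. Nevertheless, distinct step lengths alone can make an exponential difference.

**Theorem 5.2.** *Let $\ell$ be sufficiently large, and replace the cost of $LP(\ell,1)$ by $\check c=(1-1/n)e+c/n$. The resulting problem is solvable, and the following hold.*

*(i) For all values of its constants, every run of the KMM algorithm with $\alpha_p=\alpha_d$ needs at least $2^\ell/(40n^{3/2})$ iterations to reach a $1/8$-solution.*

*(ii) For $\hat\gamma=1/4$, $\gamma_p=\gamma_d=1$, $\beta_1=1/2$, $\beta_2=3/4$ and $\beta_3=1-1/(32n^3)$, some run reaches an $\epsilon$-solution in $O(n^4+n^3\log(1/\epsilon))$ iterations. It uses distinct step lengths only in its first iteration.*

*Proof:* The problem is feasible and $\check c>0$, so it is solvable.

(i) Along a common step, the complementarity is a quadratic function of the step length with negative initial slope. If it is concave, it decreases. If it is convex, it is bounded by its values at the two ends. The run is therefore a balanced trajectory of height 1.

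We have $\theta_de+(1-\theta_d)\check c=\theta e+(1-\theta)c$ with $1-\theta=(1-\theta_d)/n$. Hence (11) holds with an additional factor $n$ on the right, and the proof of Theorem 4.1(i) gives the bound.

(ii) Let $e_0$ be the unit vector of the variable $x_0$, and let $e^\circ=e-e_0$.

*The first iteration.* Write the direction as
$$\Delta x=-\tfrac12e^\circ-2e_0+\xi,\qquad\Delta z=\tfrac32e_0-\xi.$$
The primal equations show that $\xi-e_0/(2R)$ lies in the null space of $A$. The row (9) of $A$ is $\nabla\rho/R-e_0$, where $\|\nabla\rho\|\le1$. So the dual equations show that $\xi-\frac3{2R}\nabla\rho+(\check c-e)$ lies in the range of $A^T$. Projecting $\xi$ onto these two subspaces gives
$$\|\xi\|\le\frac2R+\|\check c-e\|\le\frac2R+\frac1{\sqrt n}\le\frac1{20}.$$

Take $\alpha_p=1/4$ and $\alpha_d=1$. The new product $x_0z_0$ lies in $[1.19,1.31]$, and all the others lie in $[0.81,0.94]$. Thus (12) holds, $0.8\le\mu\le0.95$, $\theta_p=3/4$ and $\theta_d=0$.

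*The later iterations.* Put $a=n^{-3}$, and at each iterate define
$$\lambda=\frac\rho R-x_0=1-\Big(2-\frac1R\Big)\theta_p,\qquad\nu=\min\Big\{1,\ \max\Big\{\frac\rho R,\,x_0\Big\}\Big\},\qquad\chi=\frac{\min_ix_iz_i}\mu.$$
We take the common step length $\alpha=a\nu$. The number $\lambda$ starts above $-1/2$, stays below 1, and increases by $\alpha(1-\lambda)$ in each step. Also $\nu\ge|\lambda|$.

Suppose that $\chi\ge1/4$. The direction is given by (5) with $w=\mu e/2$, $(\eta_p,\eta_d)=(1,0)$ and $s=\theta_p$. We have
$$\|h\|^2=\sum_i\frac{\mu^2}{4x_iz_i}\le n\mu.$$
The vector $sf$ is the least-norm solution of $ADv=(0,\lambda-1)$, where the last entry corresponds to (9). The matrix $AD$ maps $D^{-1}(x-x_0e_0)$ to $(0,\rho/R)$ and $D^{-1}x_0e_0$ to $(0,-x_0)$. Both of these vectors have norm at most $\sqrt{n\mu}$. It follows that $\|sf\|\le2\sqrt{n\mu}/\nu$, and so $\|p\|,\|q\|\le3\sqrt{n\mu}/\nu$. Using also $p^Tq\le\|h\|^2/4$, we obtain
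$$\Big(1-\frac\alpha2-9a^2\Big)\mu\le\tilde\mu\le\Big(1-\frac\alpha4\Big)\mu,\qquad\tilde\chi\ge(1-\alpha)\chi+\frac\alpha2-9na^2. \tag{13}$$
The same estimate of the products holds along the step, so positivity is preserved.

By (13), one step lowers $\min\{\chi,1/2\}$ by at most $9na^2$. It multiplies $\mu/\theta_p$ by at least $1-18a^2$. For large $n$, induction therefore gives
$$\chi\ge1/4,\qquad\mu\ge\theta_p/2 \tag{14}$$
during the first $n^{9/2}$ steps.

The vector $e^\circ+e_0/R$ lies in the null space of $A$. Dual feasibility thus gives $z_0/R\le(e^\circ+e_0/R)^T\check c\le n$. While $\lambda\le1/2$ we have $\theta_p\ge1/4$, and (14) yields $x_0\ge1/(32nR)$. Each such step therefore increases $\lambda$ by at least
$$\frac a2\max\Big\{|\lambda|,\ \frac1{32nR}\Big\}.$$
Hence $\lambda$ exceeds $1/2$ after $O(a^{-1}\log(nR))=O(n^4)$ steps, which is fewer than $n^{9/2}$.

From then on $\alpha\ge a/2$. By (13), the inequalities (14) are preserved, and $\mu$ is multiplied by at most $1-a/8$ in each step. Since $\theta_p\le2\mu$, an $\epsilon$-solution is reached after $O(n^3\log(1/\epsilon))$ further steps.

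*Verification of (12).* By (14), $\|Ax-b\|\le2\theta_p\le4\mu\le x^Tz$, so all iterates lie in $\mathcal N$.

We claim that $\bar\alpha\le8\nu$. This is clear if $\nu>1/8$. Otherwise $\Delta\rho/R-\Delta x_0=1-\lambda\ge1/2$, so some variable has $|\Delta x_i|/x_i\ge1/(4\nu)$. Moreover,
$$\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}=\frac\mu{2x_iz_i}-1\in[-1,1].$$
One of the two ratios on the left is therefore at most $1-1/(4\nu)\le-1/(8\nu)$, which proves the claim.

Finally, $\alpha/4\ge a\bar\alpha/32=\bar\alpha(1-\beta_3)$. Together with (13), this gives (12). ∎

## 6. Concluding Remarks

The identity (7) explains the difference between the minimum and the maximum. The size $\omega_p$ enters it only with the factor $(1-\theta_p)\theta_d$, and $\omega_d$ only with the factor $\theta_p(1-\theta_d)$. The diagonal of the parameter square meets both terms, whereas a path along two of its sides avoids one of them. Theorem 4.1(ii) shows that, in the worst case, no path avoids both.

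Theorem 3.1 also gives information when solvability is not known. Lemma 3.3 does not use an optimal solution, so Algorithm 2.1 is always well defined. If the dual-first schedule exceeds the explicit bound in the proof for a chosen $\omega\le\Omega$, then no optimal solution has $\omega_d\le\omega$ and $\omega_p\le\Omega$. The excluded region may be exponentially wide on the primal side at polynomial cost.

Our results do not improve the $O(\sqrt nL)$ iteration bound of [18], which is available when the height is unrestricted. A bound on the height also does not bound the individual coordinates of the iterates. Finally, the step lengths in Theorem 5.2(ii) are designed for that problem. We leave open whether the fraction-to-the-boundary rule of [10] achieves an exponential gain over all common step lengths on some family of feasible problems.
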